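# Incentivizing Forecasters to Sample: Summarized Advice Is Rate-Optimal in Regular Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a designer make a forecaster collect more data by asking for reports along the way? We study an expert who privately buys unverifiable observations at cost $c$ each and is paid between 0 and 1 once a binary event is resolved. Suppose the observations are conditionally i.i.d. draws from a regular model: finite-dimensional, smooth, nondegenerate, and with bounded log-likelihood. Then no dynamic, interactive or randomized contract induces more than order $c^{-1/2}$ observations, in probability. Given a long enough horizon, the Brier score of one final forecast attains this order. For arbitrary learning processes, the Brier score at any cost below $c^2$ induces at least as much learning as any contract at cost $c$, and the exponent 2 cannot be lowered. There are irregular sampling models in which interim reports raise the sample size from order at most $c^{-1/2}$ to nearly $c^{-2/3}$.

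**Keywords:** Scoring rules, dynamic contracts, sequential sampling, data fabrication.

**JEL:** D82, D83, D86

## 1 Introduction

### 1.1 Overview

Li and Libgober (2023) ask whether a forecaster can be made to learn more when his reward depends on a sequence of reports than when it depends on one summary. Their forecaster waits for a single piece of evidence, and learning ends when it arrives. Many forecasters instead accumulate evidence. A pollster interviews one voter after another, and an auditor checks one invoice after another. Work on incentives for such sampling, from Osband (1989) to Neyman, Noarov and Weinberg (2021), scores a single final forecast. This paper determines how much that restriction can cost.

There is a natural reason to expect a large cost. After $n$ observations, the forecaster's belief will move by only about $n^{-1/2}$ more. A scoring rule is chosen before the designer knows where this happens, so it must spread a bounded reward over all beliefs. A designer who hears interim forecasts could try to concentrate the stakes near the latest one. If this worked, the attainable sample size would rise from $c^{-1/2}$ to $c^{-2/3}$.

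We show that no scheme improves the exponent in a regular statistical model. We also show that concentrating the stakes works almost perfectly in some irregular models.

### 1.2 Model Summary

We use the contracting environment of Li and Libgober. The event is binary, rewards lie in $[0,1]$, and both effort and findings are private. In each period the agent may buy one more signal. The designer commits to any communication protocol, which may include randomization and feedback.

Our main result concerns *regular sampling models*. Signals are i.i.d. given a finite-dimensional parameter, and the parameter determines the probability of the event. The model is smooth and identified, with bounded log-likelihood and nonsingular Fisher information.

### 1.3 Results and Intuition

Theorem 1 gives a square-root law for every regular model. Under any contract, the number of signals is $O(c^{-1/2})$ in probability, and the mean squared error of the forecast is at least of order $c^{1/2}$. When the horizon is at least $c^{-1/2}$, the Brier score attains both rates. Thus a designer who knows the model and can use any protocol does at most a constant factor better than one who knows neither the model nor the cost and asks for one number. The constant depends on the model. With unbounded nonnegative payments, the theorem implies that inducing $n$ observations costs order $cn^2$, although collecting them costs only $cn$.

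The proof uses a deviation that becomes available when evidence accumulates. The agent forges a small amount of data early. This costs him little and leaves him with private information about the gap between his reports and the truth. As observations become less informative, the same private information substitutes for more and more of them. We construct a forgery that runs in real time, lowers the expected reward by $O(\eta)$ under every contract, and saves order $\eta n^2$ of the first $n$ observations. Deterring it requires $cn^2=O(1)$.

Two further results describe what happens without regularity.

1. For every learning process, the Brier score at a cost below $c^2$ induces at least as much effort, path by path, as any contract at cost $c$ (Theorem 2).
2. This exponent is tight, even for conditionally i.i.d. signals. Moreover, there are irregular models with the usual posterior variance of order $1/n$ in which scoring rules induce $O(c^{-1/2})$ signals and dynamic contracts induce nearly $c^{-2/3}$ (Theorem 3).

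The speed of learning therefore does not determine whether summarized advice suffices. Our comparisons concern rates, and we do not claim that a scoring rule is exactly optimal in regular models.

### 1.4 Related Literature

The closest paper is Li and Libgober (2023). For Poisson learning, they identify three environments in which a scoring rule maximizes effort, and one in which it falls strictly short. Gerardi and Maestri (2012) study dynamic contracts when a signal is either conclusive or absent. Deb, Pai and Said (2018) and Chambers and Lambert (2021) allow dynamic reporting when information arrives without effort.

Osband (1989), Neyman et al. (2021) and Chen and Yu (2021) optimize scoring rules for a forecaster who can refine his estimate. The $c^{-1/2}$ rate for smooth scoring rules in the coin-flipping model is due to Neyman et al. Our contribution is the matching bound over all dynamic contracts. Li, Hartline, Shan and Wu (2022) show that, for a single binary effort choice, the quadratic rule provides at least the square of the optimal incentive. Theorem 2 is a dynamic version of that result.

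Our deviation is related to Le Cam's (1974) study of the information in additional observations, and to sample amplification (Axelrod et al., 2020, 2024). There, an entire sample is transformed into a larger one that looks genuine to someone who knows the parameter. Our agent must produce each observation before seeing later ones, and he is checked only against a noisy outcome. The example behind Theorem 3 uses Shamir's (1979) secret sharing and rewards forecast improvements in the manner of Hanson (2003).

## 2 Model

An agent forecasts an outcome $\theta\in\{0,1\}$ with prior $D=\Pr[\theta=1]\in(0,1)$. He can learn in periods $1,\dots,T$, where $T<\infty$. The outcome is revealed afterwards.

### 2.1 Information Acquisition

A *learning technology* is a joint distribution of $\theta$ and signals $x_1,x_2,\dots$ in a standard Borel space. In each period the agent may privately pay $c>0$ to see the next unseen signal. Write $x^n=(x_1,\dots,x_n)$ and $\mu_n=\Pr[\theta=1\mid x^n]$.

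A *sampling model* has a random parameter $z$. Given $z$, the signals are i.i.d. and independent of $\theta$, and $\Pr[\theta=1\mid z]=f(z)$.

**Definition 1 (Regular Sampling Model).** A sampling model is regular if:

1. The parameter has a Lipschitz density on a compact convex set $Z\subset\mathbb R^d$ with nonempty interior. The density is positive on the interior.
2. Signals have a density $p_z$ with respect to a probability measure $\lambda$. The function $\log p_z(x)$ is $C^3$ in $z$. It and its first three derivatives are bounded uniformly in $(z,x)$.
3. Distinct parameters give distinct signal distributions, and the Fisher information $I(z)$ is positive definite for all $z\in Z$.
4. The function $f$ is $C^2$ on $Z$, and $\nabla f\ne0$ almost everywhere.

Condition 2 holds for any finite signal set with smooth positive probabilities, and for logistic regression with bounded covariates. We assume neither a conjugate prior nor an exponential family. Section 4 treats two standard models with unbounded log-likelihoods directly.

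### 2.2 Contracting

A *contract* specifies how the parties exchange messages over time, and a reward in $[0,1]$. The designer's messages may depend on earlier messages and on her own randomization. The reward may depend on all of these and on $\theta$. The designer observes nothing else.

Let $\tau\le T$ be the number of signals the agent buys. A *best response* maximizes the expected reward minus $c\,\mathbf E[\tau]$. In a sampling model, we measure the quality of his information by
$$\mathrm{Err}=\mathbf E\big[(f(z)-\mu_\tau)^2\big].$$
No forecast based on his messages has a smaller mean squared error.

### 2.3 Static Contracts

A *scoring rule* is a contract with a single message, sent by the agent at the end of period $T$. The *Brier score* asks for $m\in[0,1]$ and pays $1-(\theta-m)^2$ (Brier, 1950). Under a scoring rule the timing of purchases is irrelevant, so the agent solves an optimal stopping problem.

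**Main Question:** *As $c\to0$, can a dynamic contract induce more signals than every scoring rule by an unbounded factor?*

## 3 Structures of Dynamic Incentives

### 3.1 Deviations as Signal Streams

Fix a contract and a best response. Collect the randomization of both parties in a variable $\zeta$, independent of the parameter, the signals and the outcome.

View the best response as a program that calls for signals. If its calls are answered from a stream $y=(y_1,\dots,y_T)$, it makes $\tau(y,\zeta)$ calls and earns $r(y,\theta,\zeta)$. The event $\{\tau>t\}$ depends only on $(y^t,\zeta)$, and the reward depends on $y$ only through $y^\tau$. Let $r_\theta(y)\in[0,1]$ be the reward averaged over $\zeta$.

The agent can run this program on any stream he can produce while buying at most one real signal per call. He pays only for the real signals. All our upper bounds for dynamic contracts come from such deviations, so we never need to describe the contract's messages.

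### 3.2 Stopping and Simulating

**Lemma 1.** *For any technology, contract and best response, and any $0\le n\le T$,*
$$c\,\mathbf E[(\tau-n)^+\mid x^n]\le \mathbf E\big[|\mu_\tau-\mu_n|\mathbf 1_{\tau>n}\mid x^n\big]\le1\quad\text{a.s.}$$

*Proof.* Fix an event $E$ determined by $x^n$. On $E$, let the agent simulate all later signals from their conditional distribution given $x^n$. The stream keeps its distribution, so he saves $c\,\mathbf E[\mathbf 1_E(\tau-n)^+]$. On $E\cap\{\tau>n\}$, the probability of $\theta=1$ given the signals used is now $\mu_n$ instead of $\mu_\tau$. His expected reward falls by
$$\mathbf E\big[\mathbf 1_E\mathbf 1_{\tau>n}\,(r(x,1,\zeta)-r(x,0,\zeta))(\mu_\tau-\mu_n)\big].$$
This loss must be at least the saving for every $E$. ∎

Suppose $c\le 1$ and $\mathbf E[(\mu_T-\mu_n)^2]\le C/n$ for $1\le n\le T$. Taking $n=\lceil c^{-2/3}\rceil$ gives
$$\mathbf E[\tau]\le(2+\sqrt C)\,c^{-2/3}.\tag{1}$$
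Theorem 3 shows that the exponent in (1) cannot be improved from the variance bound alone.

### 3.3 Forging Data in Real Time

Consider a regular model. Let $\nu_t$ be the posterior on $z$ computed as if $y^t$ were genuine, and write $\nu_t(\varphi)=\int\varphi\,d\nu_t$. The predictive density and the Bayes factor are
$$q_t(y)=\int p_z(y)\,\nu_t(dz),\qquad w_t(z,y)=\frac{p_z(y)}{q_t(y)}.$$

A *forgery scheme* assigns to each history $y^t$ two numbers $0\le\rho_t\le k_t$ and a function $\Gamma_t(x,y)$ such that
$$\Gamma_t(x,y)\ge\rho_t,\qquad \int\Gamma_t(x,y)q_t(y)\,\lambda(dy)=k_t\quad\text{for all }x.$$
These objects are measurable, and bounded for each $t$. The number $\rho_t$ is the rate at which the agent skips a purchase. The excess $\Gamma_t-\rho_t$ governs how he alters signals that he does buy. Define
$$\bar\Gamma_t(z,y)=\int\Gamma_t(x,y)p_z(x)\,\lambda(dx),\qquad a_t=\frac{\bar\Gamma_t}{w_t}-k_t,\qquad A_n(z)=\sum_{t=0}^{n-1}a_t(z,y_{t+1}).$$

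**Lemma 2 (Forgery Constraint).** *For every forgery scheme, contract and best response,*
$$c\,\mathbf E\Big[\sum_{t<\tau}\rho_t\Big]\le-\mathbf E\big[A_T(z)\,(r-c\tau)\big],\tag{2}$$
*where expectations are taken with a genuine stream.*

*Proof.* Fix a small $\eta>0$ and produce $y_{t+1}$ as follows. With probability $\eta\rho_t$, buy nothing and draw from $q_t$. Otherwise buy a signal $x$ and replace it according to the sub-probability density
$$\frac{\eta\,(\Gamma_t(x,y)-\rho_t)\,q_t(y)}{1-\eta\rho_t},$$
passing on $x$ itself with the remaining probability.

Given $(z,y^t)$, the output has density $p_z(y)(1+\eta a_t(z,y))$. The agent's payoff is therefore
$$\mathbf E\Big[\prod_{t<T}\big(1+\eta a_t(z,y_{t+1})\big)\Big(r-c\tau+c\eta\sum_{t<\tau}\rho_t\Big)\Big].$$
This polynomial in $\eta$ equals the best-response payoff at $\eta=0$. Its derivative there must be nonpositive, which is (2). ∎

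## 4 Two Illustrations

In two conjugate models the agent has an explicit forgery, and we obtain bounds on expected effort. The first is the model of Neyman et al. (2021).

**Proposition 1 (Coin Flipping).** *Let $z$ be uniform on $[0,1]$. Let the signals and $\theta$ be independent flips of a coin with bias $z$. Every best response to every contract satisfies*
$$\mathbf E[\tau(\tau+1)]\le\frac1{2c}.$$
*If $T\ge c^{-1/2}$, the Brier score induces $\mathbf E[\tau]\ge(\pi/8-o(1))c^{-1/2}$ as $c\to0$. It thus obtains asymptotically at least 55% of the largest expected effort under any contract.*

*Proof.* Fill an urn with $N$ blank balls, one ball marked heads and one marked tails. To answer a call, draw a ball. If it is blank, buy a flip and mark the ball with the result. Pass on the mark, and return the ball together with a copy.

The stream has the same joint distribution with $z$ as if all $N$ blanks had been marked in advance, say with $H$ heads. By Pólya's urn theorem (see Blackwell and MacQueen, 1973), it then consists of independent flips with bias $z'\sim\mathrm{Beta}(1+H,1+N-H)$. This is a draw from the posterior. Hence $z'$ is uniform, the stream has the genuine distribution, and $H$ given $z'$ is binomial with parameters $(N,z')$. It follows that
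$$\Pr[\theta=1\mid z',y]=\frac{1+Nz'}{N+2}=z'-\frac{2z'-1}{N+2}.$$
The expected reward falls by at most $\mathbf E|2z'-1|/(N+2)=1/(2(N+2))$.

If the first $t$ draws were blank, the next is free with probability $(2t+2)/(N+2+t)$. As $N\to\infty$, the first $T$ draws are all blank with probability tending to one. Multiplying the incentive constraint by $N$ and taking the limit gives $c\sum_t(2t+2)\Pr[\tau>t]\le1/2$. This is the first claim.

Under the Brier score, one more flip after $n$ flips is worth $\mu_n(1-\mu_n)/(n+3)^2$. Hence $\tau+3\ge\sqrt{\mu_\tau(1-\mu_\tau)/c}$, and this also holds if $\tau=T$. Since $\mu_n(1-\mu_n)\ge1/(2n+4)$, we have $\tau\to\infty$ uniformly as $c\to 0$, so $\mu_\tau\to z$ in mean square. Finally, $\mathbf E\sqrt{z(1-z)}=\pi/8$ and $\pi\sqrt2/8>0.55$. ∎

**Proposition 2 (Normal Learning).** *Let $z\sim N(0,1)$ and $x_t\mid z\sim N(z,1)$, and suppose $|f'|,|f''|\le C$. For $c\le1$, every best response to every contract satisfies $\mathbf E[\tau]\le2(1+C)c^{-1/2}$.*

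*Proof.* Let $W$ be a Brownian motion and $v_s=s/(s+1)$. We may represent $z$ as $W_1$, and its posterior mean after $s$ signals as $W_{v_s}$. These means determine the signals. An agent with $s$ signals can generate $W$ on $[0,v_s]$ by filling in Brownian bridges.

Fix an integer $N\ge1$. The process $W'_v=W_{v_Nv}/\sqrt{v_N}$ is again a Brownian motion. The agent passes on the signals whose posterior means are $W'_{v_t}$. The first $t$ of them require $\lceil Nt/(N+t+1)\rceil$ real signals. This is at most one per call and at most $N$ in total.

The stream has the genuine distribution with parameter $z'=W'_1$. Given $W'$ on $[0,1]$, the true parameter is $N(\sqrt{v_N}\,z',1-v_N)$. By Taylor's theorem, the probability of $\theta=1$ differs from $f(z')$ by at most $C(1+|z'|)/N$. Thus $c\,\mathbf E[\tau]\le cN+2C/N$. Take $N=\lceil c^{-1/2}\rceil$. ∎

## 5 Attaining the Optimal Rate via Scoring Rules

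The two forgeries above rely on exact identities that a general model lacks. Their conclusion nevertheless extends, in probability, to every regular model.

**Theorem 1 (Square-Root Law).** *Fix a regular sampling model.*

1. *For every $\varepsilon>0$ there is $K$ such that, for all $c>0$ and all $T$, every best response to every contract satisfies*
$$\Pr[\tau>Kc^{-1/2}]\le\varepsilon.$$
2. *For every $\varepsilon>0$ there is $K$ such that, for $c\le1/K$ and $T\ge c^{-1/2}$, every best response to the Brier score satisfies*
$$\Pr[\tau<c^{-1/2}/K]\le\varepsilon.$$
3. *There is $K$ such that, for $c\le1$ and $T\ge c^{-1/2}$, every contract yields $\mathrm{Err}\ge\sqrt c/K$, while the Brier score yields $\mathrm{Err}\le K\sqrt c$.*

Part 1 is the main claim. We need a scheme with $\rho_t$ of order $t$ for which the right side of (2) is bounded independently of $T$, $c$ and the contract.

It helps to compare two observers of the forged stream. One trusts it, and the other knows the scheme. The agent loses little if the two assign nearly the same probabilities to streams and, given the stream, nearly the same probability to $\theta=1$. The construction has three steps, and Appendix A gives the proof.

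**Step One: Creating excess uncertainty.** Until a fixed date $t_0$, the agent replaces signal $t+1$ by a draw from $q_t$ with probability $\eta t$. The informed observer's posterior covariance then exceeds the trusting observer's by about $\eta I^{-1}$. The resulting loss is $O(\eta)$.

**Step Two: Reusing it.** The posterior covariance is about $I^{-1}/t$. The informed observer would therefore react more strongly to a genuine signal, by a factor of about $1+\eta t$. Replacing a fraction $\eta t$ of signals by noise cancels this difference approximately. We choose $\Gamma_t$ to cancel it exactly, to first order in $\eta$.

**Step Three: Showing that it lasts.** When the observers' means move together, the excess covariance is a martingale, so forging does not use it up on average. We show that its increments are $O(\eta t^{-3/4})$. These are square-summable, so with high probability the scheme can run forever.

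## 6 Insufficiency under Irregular Learning

We first bound the advantage of dynamic contracts for every technology.

**Theorem 2 (Squaring the Cost Suffices).** *Fix any learning technology and horizon. Let $\tau$ come from a best response to any contract at cost $c$. Let $\tau'$ come from a best response to the Brier score at a cost $c'<c^2$, on the same signal sequence. Then $\tau'\ge\tau$ almost surely.*

*Proof.* For $n<T$, let
$$N_n=\mathbf E[(\tau-n)^+\mid x^n],\qquad Q_n=\mathbf E[(\mu_\tau-\mu_n)^2\mathbf 1_{\tau>n}\mid x^n].$$
Lemma 1 and Cauchy–Schwarz give $c^2N_n^2\le\Pr[\tau>n\mid x^n]\,Q_n\le N_nQ_n$. Thus $Q_n>c'N_n$ whenever $N_n>0$.

Under the Brier score, an agent with $n$ signals can simulate $\zeta$ and continue until he has $\max\{\tau,n\}$ signals. He gains $Q_n$ and pays $c'N_n$. Hence $\Pr[\tau'=n,\,N_n>0]=0$. Also $\Pr[\tau>n,\,N_n=0]=0$. Together these give $\Pr[\tau'=n<\tau]=0$. ∎

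**Theorem 3 (Polynomial Gains from Interim Reports).** *Fix $\gamma\in(0,1/6)$. There are two sampling models, with infinite-dimensional parameters and infinite signal sets, and constants $K,a>0$ such that the following hold for all sufficiently small $c$.*

1. *In the first model, $\mathbf E[(f(z)-\mu_n)^2]=\Theta(1/n)$. Every scoring rule induces $\mathbf E[\tau]\le Kc^{-1/2}$. If $T\ge1/c$, there is a contract under which every best response satisfies*
$$\Pr[\tau\ge c^{-2/3+\gamma}]\ge1-\gamma.$$
2. *In the second model, every scoring rule induces $\mathbf E[\tau]\le Kc^{-a}$. If $T\ge1/c$, there is a contract under which every best response satisfies*
$$\Pr[\tau\ge c^{-(2-\gamma)a}]\ge1-\gamma.$$

*The contracts are deterministic, and only the agent sends messages.*

Part 1 shows that the exponent in (1) is tight and that Theorem 1 fails for general sampling models. Part 2 shows that no exponent below 2 works in Theorem 2, even for a scoring rule tailored to the technology and the cost.

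In the construction, the probability of the event is a weighted sum of factors that are learned one at a time. The factors come in blocks, and each block matters much less than the previous one. The contract asks for each factor before the next can be learned, and centers each block's bets on the forecast reported so far. A false report then carries a minimum penalty that exceeds anything later blocks could repay. Appendix B gives the proof.

## 7 Additional Observations and Final Thoughts

### 7.1 Limited Liability

The cap on rewards can be replaced by a bound on expected payments.

**Corollary 1 (Quadratic Payments).** *Fix a regular model and $\varepsilon>0$, and allow arbitrary nonnegative rewards. There is $K$ such that, for all $n\ge1$ and $c>0$, any contract that induces $\Pr[\tau\ge n]>\varepsilon$ pays at least $cn^2/K$ in expectation. If $T\ge Kn$, a multiple of the Brier score that never pays more than $Kcn^2$ induces $\Pr[\tau\ge n]\ge1-\varepsilon$.*

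*Proof.* Let the expected payment be $R<\infty$. The agent can run his program on any fixed stream $y$ for free, so $Dr_1(y)+(1-D)r_0(y)\le R$. Thus $r_\theta(y)\le\bar R:=R/\min\{D,1-D\}$.

Divide rewards and costs by $\bar R$. The proof of Theorem 1(1) uses the cap only through $r_\theta(y)\in[0,1]$ and the inequality $c\,\mathbf E[(\tau-n)^+\mid x^n]\le1$. The latter still holds, because the loss in Lemma 1 can be written as $\mathbf E[\mathbf 1_E(r_1(x)-r_0(x))(\mu_T-\mu_n)]$. Hence $n\le K_1\sqrt{\bar R/c}$, where $K_1$ is the constant of Theorem 1(1).

For the converse, multiply the Brier score by $K_2^2cn^2$, where $K_2\ge1$ is the constant of Theorem 1(2). ∎

### 7.2 Final Remarks

In regular models, the designer cannot improve the order of accuracy by listening to the forecaster more often. The obstacle is an agent who keeps working while diluting his data. It is invisible to the bound obtained from stopping and simulating, which allows the larger exponent $2/3$.

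Three questions remain open. The first is the best leading constant, which Proposition 1 determines only within a factor of about 1.8 for coin flipping. The second is whether Theorem 1(1) holds in expectation and for general unbounded likelihoods. The third is whether polynomial gains from interim reports arise in models less artificial than those of Theorem 3.

## Appendix A. The Square-Root Law

All probabilities in this appendix refer to a genuine stream $y_1,y_2,\dots$. Let $m_t=\nu_t(z)$ and $u_t=z-m_t$. Let $Z_\delta$ be the set of points of $Z$ at distance at least $\delta$ from its boundary. We write $|\cdot|$ for the Euclidean norm of a vector or matrix.

### A.1 Posterior Estimates

The following is a standard Laplace approximation. We include a proof to obtain the uniformity we need.

**Lemma 3.** *For a true parameter $z_0$, write $I=I(z_0)$ and $S_t=\sum_{i\le t}\nabla\log p_{z_0}(y_i)$. For every $\delta,k>0$ there is $C$ such that, for all $z_0\in Z_\delta$ and $t\ge2$, the following hold with probability at least $1-Ct^{-k}$ given $z_0$:*

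- *$|S_t|\le\sqrt t\log t$ and $|m_t-z_0-(tI)^{-1}S_t|\le t^{-5/6}$.*
- *Each moment of $\sqrt t\,u_t$ under $\nu_t$ of order at most 10 is within $t^{-1/3}$ of the corresponding moment of $N(0,I^{-1})$.*

*Moreover, $\mathbf E|z-m_t|^2=O(1/t)$ under the prior.*

*Proof.* The Kullback–Leibler divergence satisfies
$$\mathrm{KL}(z_0,z)=\tfrac12(z-z_0)^\top I(z-z_0)+O(|z-z_0|^3)$$
uniformly. It is continuous and positive off the diagonal. By compactness, it is at least $2\kappa_0|z-z_0|^2$ for some $\kappa_0>0$.

Let $\Lambda(z)=\sum_{i\le t}\log(p_z/p_{z_0})(y_i)$. The function $\Lambda+t\,\mathrm{KL}(z_0,\cdot)$ vanishes at $z_0$ and has gradient $S_t$ there. Its Hessian is a sum of bounded centered i.i.d. terms and is $O(t)$-Lipschitz in $z$. Apply Hoeffding's inequality to $S_t$, and to the Hessian on a $1/t$-net of $Z$. Outside an event of probability $O(t^{-k})$, both $|S_t|$ and the supremum of the Hessian's norm are at most $\sqrt t\log t$. For large $t$ and all $z\in Z$ we then have
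$$\Lambda(z)=(z-z_0)\cdot S_t-t\,\mathrm{KL}(z_0,z)+O(\sqrt t\log t\,|z-z_0|^2)\le(z-z_0)\cdot S_t-\kappa_0t|z-z_0|^2.\tag{3}$$

So far the estimates are uniform over all interior $z_0$. By (3), a maximum likelihood estimator lies within $|S_t|/(\kappa_0t)$ of $z_0$. Its mean squared error is therefore $O(1/t)$, and that of the posterior mean is no larger.

Now let $z_0\in Z_\delta$ and $h=\sqrt t(z-z_0)$. For large $t$, the ball $|h|\le\log^2t$ lies in $Z$. On this ball the prior density is constant up to a factor $1+O(t^{-1/2}\log^2t)$, and
$$\Lambda=h\cdot S_t/\sqrt t-\tfrac12h^\top Ih+O(t^{-1/2}\log^6t).$$
Outside the ball, both $\Lambda$ and this quadratic are at most $-\kappa_0|h|^2/2$. The integral of the exponential of the quadratic is bounded away from zero. Hence the posterior moments of $h$ up to order 10 agree with those of $N(I^{-1}S_t/\sqrt t,\,I^{-1})$, up to $t^{-1/2}$ times a power of $\log t$. Centering gives the claims. ∎

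### A.2 The Forgery Scheme

Fix $\varepsilon>0$, and choose $\delta$ with $\Pr[z\in Z_{4\delta}]\ge1-\varepsilon/4$. We will choose a large integer $t_0$. Below, $C$ and the constants in $O(\cdot)$ depend only on the model and $\delta$. In particular, they do not depend on $t_0$.

Let $J_t=I(m_t)^{-1}$. Call $y^t$ *typical* if each moment of $\sqrt t\,u_t$ under $\nu_t$ of order at most 10 is within $t^{-1/4}$ of that of $N(0,J_t)$. The matrix $I(\cdot)$ is Lipschitz and uniformly positive definite, so Lemma 3 gives
$$\Pr[z\in Z_\delta,\ y^t\text{ is not typical}]\le Ct^{-5}.\tag{4}$$

**Before $t_0$.** Set $\Gamma_t=k_t=\rho_t=t$ for $t<t_0$. For $t\ge t_0$, define
$$\bar A=\nu_{t_0}(A_{t_0}),\qquad\alpha_t(\varphi)=\nu_t\big((A_t-\bar A)\varphi\big),\qquad b=\alpha_{t_0}(z),\qquad M_t=\alpha_t(u_tu_t^\top).$$
The signed measure $\alpha_t$ describes the first-order difference between the two observers of Section 5, and $M_t$ is the excess covariance.

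**The termination date $\sigma$.** The *starting conditions* are
$$y^{t_0}\text{ is typical},\qquad m_{t_0}\in Z_{3\delta},\qquad|b|\le t_0^{1/4},\qquad|M_{t_0}-J_{t_0}|\le t_0^{-1/8}.\tag{5}$$
If they fail, set $\sigma=t_0$. Otherwise let $\sigma$ be the first $t>t_0$ at which $y^t$ is not typical or
$$|(m_t,M_t)-(m_{t_0},M_{t_0})|>2t_0^{-1/8}-t^{-1/8}.\tag{6}$$
Set $\sigma=\infty$ if there is no such $t$. For large $t_0$ and $t_0\le t<\sigma$, we have
$$m_t\in Z_{2\delta},\qquad|M_t-J_t|\le Ct_0^{-1/8}.\tag{7}$$

**Between $t_0$ and $\sigma$.** A signal $y$ moves the posterior mean by $\Delta_t(y)=\nu_t(u_tw_t(\cdot,y))$. Let
$$V_t=\int\Delta_t\Delta_t^\top q_t\,d\lambda,\qquad g_t(y)=t\Delta_t(y)-\alpha_t\big(u_t(w_t(\cdot,y)-1)\big).$$
For $t_0\le t<\sigma$, set $k_t=t$, $\rho_t=t/2$ and
$$\Gamma_t(x,y)=t-\alpha_t(w_t(\cdot,y))+g_t(y)^\top V_t^{-1}\Delta_t(x).\tag{8}$$

**From $\sigma$ on.** Set $\Gamma_t=k_t=\rho_t=0$.

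### A.3 The Three Steps

**Lemma 4 (Step One).** *For large $t_0$, $\Pr[\sigma=t_0]\le\varepsilon/3$.*

*Proof.* By dominated convergence, it suffices to fix $z_0\in Z_{4\delta}$ and show that (5) holds with probability tending to one. Lemma 3 gives the first two conditions.

Write $n=t_0$, $I=I(z_0)$, $d_t=m_t-z_0$ and $s_t=\nabla\log p_{z_0}(y_t)$. Lemma 3 and boundedness give, for $t\ge 2$,
$$\mathbf E\,\nu_t(|z-z_0|^2)=O(t^{-1}\log^2t),\qquad\mathbf E|tId_t-S_t|=O(t^{1/6}).$$
For $t<n$ we have $a_t=t(q_t/p_z-1)$, and
$$(q_t/p_{z_0})(y_{t+1})=1+s_{t+1}\cdot d_t+O\big(\nu_t(|z-z_0|^2)\big).$$
The sum $\sum_{t<n}t(s_{t+1}s_{t+1}^\top-I)d_t$ is a martingale with second moment $O(n^2\log^2n)$. Therefore
$$\nabla A_n(z_0)=-\sum_{t<n}t\,\frac{q_t}{p_{z_0}}(y_{t+1})\,s_{t+1}=-\sum_{t<n}(ts_{t+1}+S_t)+O_P(n^{7/6})=-nS_n+O_P(n^{7/6}),$$
where we used the identity $\sum_{t<n}(ts_{t+1}+S_t)=(n-1)S_n$.

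Similarly, $s_{t+1}s_{t+1}^\top-\nabla^2\log p_{z_0}(y_{t+1})$ has mean $2I$, so
$$\nabla^2A_n(z_0)=\sum_{t<n}t\,\frac{q_t}{p_{z_0}}(y_{t+1})\big(s_{t+1}s_{t+1}^\top-\nabla^2\log p_{z_0}(y_{t+1})\big)=n^2I+O_P(n^{3/2}\log n).$$
The third derivatives of $A_n$ are $O(n^2)$ on $Z$. Moving from $z_0$ to $m_n$ preserves the Hessian estimate and gives
$$\nabla A_n(m_n)=n(nId_n-S_n)+O_P(n^{7/6})=O_P(n^{7/6}).$$
With $U=\sqrt n\,u_n$, Taylor's theorem now yields, uniformly on $Z$,
$$\frac{A_n(z)-A_n(m_n)}{n}=\tfrac12U^\top IU+O_P(n^{-1/3})(1+|U|^3).$$

If $G\sim N(0,I^{-1})$, then $\frac12G^\top IG$ has covariance $0$ with $G$ and covariance $I^{-1}$ with $GG^\top$. By Lemma 3,
$$b=\sqrt n\operatorname{Cov}_{\nu_n}(U,A_n/n)=O_P(n^{1/6}),\qquad M_n=\operatorname{Cov}_{\nu_n}(UU^\top,A_n/n)=I^{-1}+O_P(n^{-1/3}).$$
Since $J_n=I^{-1}+O_P(n^{-1/3})$, the last two conditions in (5) follow. ∎

**Lemma 5 (Step Two).** *For large $t_0$, the following hold whenever $t_0\le t<\sigma$.*

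1. *The matrix $V_t$ is invertible, $t/2\le\Gamma_t\le2t$, and $\int\Gamma_t(x,y)q_t(y)\,\lambda(dy)=t$.*
2. *We have $\alpha_{t+1}(1)=0$ and $\alpha_{t+1}(z)=b$.*
3. *The increment $(m_{t+1},M_{t+1})-(m_t,M_t)$ has mean zero given $y^t$, and its norm is at most $Ct^{-3/4}$.*

*In particular, the construction is a forgery scheme.*

*Proof.* We use induction on $t$. We may assume that $\alpha_t(1)=0$, that $\alpha_t(z)=b$, and that $0\le\Gamma_i\le2i$ for all $i<t$. These hold at $t_0$ by definition. We drop the subscript $t$ and put $U=\sqrt t\,u$.

*The shape of $A$.* The first three derivatives of $a_i$ in $z$ are $O(i)$, so those of $A$ are $O(t^2)$. Expanding around $m$,
$$\frac{A-\bar A}{t}=\beta+v\cdot U+\tfrac12U^\top HU+O(t^{-1/2}|U|^3),\qquad|H|\le C.$$
Since $\alpha(1)=0$ and $\nu(U)=0$, we have $\beta=O(1)$. At a typical history, the odd moments of $U$ up to order 9 are $O(t^{-1/4})$. The identity $\alpha(u)=b$ thus gives
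$$\nu(UU^\top)\,v=b/\sqrt t+O(t^{-1/4})=O(t^{-1/4}),$$
so $v=O(t^{-1/4})$. Hence $(A-\bar A)/t$ is an even quadratic in $U$ with bounded coefficients, up to an error $O(t^{-1/4}(1+|U|^3))$. For $0\le j\le4$ and every cubic monomial $P$, it follows that
$$\nu(|A-\bar A||u|^j)=O(t^{1-j/2}),\qquad\alpha(P(u))=O(t^{-3/4}),\qquad\nu(P(u))=O(t^{-7/4}).\tag{9}$$

*Part 1.* Let $s(y)=\nabla\log p_m(y)$. Since $\nu(u)=0$, we have $q=p_m+O(1/t)$, and therefore
$$w(z,y)=1+s(y)\cdot u+O(|u|^2+1/t).\tag{10}$$
Combining (9), (10) and typicality,
$$t\Delta=Js+O(t^{-1/4}),\qquad t^2V=J+O(t^{-1/4}),$$
$$\alpha(w)=b\cdot s+O(1)=O(t^{1/4}),\qquad\alpha(u(w-1))=Ms+O(t^{-1/2}).$$
Thus $V$ is invertible and $V^{-1}\Delta=O(t)$. By (7),
$$g=(J-M)s+O(t^{-1/4})=O(t_0^{-1/8}).$$
Substituting in (8) gives $\Gamma=t(1+O(t_0^{-1/8}))$, which lies in $[t/2,2t]$ for large $t_0$.

Next, $\int wq\,d\lambda=1$, $\int\Delta q\,d\lambda=0$ and $\alpha(1)=0$. So both $\alpha(w)$ and $g$ integrate to zero against $q$. This proves Part 1.

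*Part 2.* Write $y=y_{t+1}$. Since $\nu_{t+1}=w(\cdot,y)\nu$, we have
$$\alpha_{t+1}(\varphi)=\alpha(w\varphi)+\nu\big((\bar\Gamma-tw)\varphi\big).\tag{11}$$
By (8),
$$\nu(\bar\Gamma)=\int\Gamma(x,y)q(x)\,\lambda(dx)=t-\alpha(w),\qquad\nu(u\bar\Gamma)=\int\Gamma(x,y)\Delta(x)q(x)\,\lambda(dx)=g.$$
Taking $\varphi=1$ in (11) gives $\alpha_{t+1}(1)=0$. Taking $\varphi=u$ gives
$$\alpha_{t+1}(u)=\alpha(uw)+g-t\Delta=\alpha(u)=b.$$

*Part 3.* The increment of $m$ is $\Delta=O(1/t)$. By Part 2 and (11),
$$M_{t+1}-M=\alpha\big(uu^\top(w-1)\big)+\nu\big(uu^\top(\bar\Gamma-tw)\big)-b\Delta^\top-\Delta b^\top.$$
Each term integrates to zero against $q(y)$, as does $\Delta$. The first term is $O(t^{-3/4})$ by (9) and (10). The last two are $O(t^{-3/4})$ because $|b|\le t^{1/4}$. For the second term, (8) and (10) give
$$\bar\Gamma-tw=-\alpha(w)+\int g^\top V^{-1}\Delta(x)\,(w(z,x)-1)\,q(x)\,\lambda(dx)-t(w-1)=\ell\cdot u+O(t^{1/4}+t|u|^2),$$
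where $\ell=O(t)$ does not depend on $z$. By (9) and typicality, this term is also $O(t^{-3/4})$. ∎

**Lemma 6 (Step Three).** *For large $t_0$ and all $t>t_0$, $\Pr[\sigma=t]\le Ct^{-5}$.*

*Proof.* By Lemma 5, the process $(m_t,M_t)_{t\ge t_0}$ stopped at $\sigma$ is a martingale. Suppose that $\sigma=t$ and (6) holds, and let $n=\max\{t_0,\lfloor t/2\rfloor\}$. Between dates $n$ and $t$, the martingale has moved by at least $(2^{1/8}-1)t^{-1/8}$. The squared bounds on its increments over these dates sum to $O(t^{-1/2})$. By Azuma's inequality in each coordinate, this event has probability at most $C\exp(-t^{1/4}/C)$.

The other possibility is that $\sigma=t$ and $y^t$ is not typical. By (4), its probability is at most
$$Ct^{-5}+\Pr[\sigma>t-1,\ z\notin Z_\delta].$$
On $\{\sigma>t-1\}$, the history $y^{t-1}$ is typical and $m_{t-1}\in Z_{2\delta}$. The posterior probability of $z\notin Z_\delta$ is then at most $\delta^{-10}\nu_{t-1}(|u_{t-1}|^{10})\le Ct^{-5}$. ∎

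### A.4 Proof of Theorem 1

**Part 1.** By Lemmas 4–6, we can fix $t_0$ so that the scheme is valid and $\Pr[\sigma<\infty]\le\varepsilon/2$. The scheme does not depend on $c$, $T$ or the contract.

Lemma 1 gives $c\,\mathbf E[\tau]\le1$, which settles the case $c>1$ by Markov's inequality. If $c\le1$ and $T\le t_0$, any $K\ge t_0$ works. So assume $c\le1$ and $T>t_0$. We bound the right side of (2).

On $\{\sigma>T\}$ we have $\alpha_T(1)=0$. By (9),
$$\alpha_T(f)=\nabla f(m_T)\cdot b+O(1)=O(t_0^{1/4}).$$
Given $y^T$, the variable $\tau$ is independent of $z$. Thus, on this event,
$$\mathbf E[A_T(r-c\tau)\mid y^T]=\bar A\,\mathbf E[r-c\tau\mid y^T]+(r_1(y)-r_0(y))\,\alpha_T(f).$$
Since $|\bar A|\le Ct_0^2$ and $c\,\mathbf E[\tau]\le1$, the event contributes at most $Ct_0^2$ in absolute value.

On $\{\sigma=t\}$ with $t\le T$, we have $|A_T|=|A_t|\le Ct^2$. By Lemma 1, $\mathbf E[r+c\tau\mid y^t]\le t+2$. These events together contribute at most
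$$C\sum_{t\ge t_0}t^3\Pr[\sigma=t]\le Ct_0^3.$$

On $\{\sigma=\infty\}$, we have $\sum_{t<\tau}\rho_t\ge\tau(\tau-1)/4$. Lemma 2 therefore gives
$$c\,\mathbf E[\tau(\tau-1)\mathbf 1_{\sigma=\infty}]\le Ct_0^3.$$
By Markov's inequality, $\Pr[\tau>Kc^{-1/2}]\le\varepsilon/2+Ct_0^3/K^2$ for $K\ge2$. Taking $K$ large proves Part 1.

**Parts 2 and 3.** Let $Y_n=\operatorname{Var}(f(z)\mid x^n)$. By Lemma 3, $\mathbf E[Y_n]=O(1/n)$, and $nY_n$ converges in probability to $\nabla f(z)^\top I(z)^{-1}\nabla f(z)$. This limit is positive almost surely. So for every $\varepsilon'>0$ there are $\chi>0$ and $n_0$ such that $\Pr[nY_n<\chi]\le\varepsilon'$ for $n\ge n_0$.

The event $\{\tau\le n\}$, and the value of $\mu_\tau$ on it, are determined by $(x^n,\zeta)$. Hence, under every contract,
$$\mathrm{Err}\ge\mathbf E[Y_n\mathbf 1_{\tau\le n}]\ge\frac\chi n\big(\Pr[\tau\le n]-\varepsilon'\big),\qquad n\ge n_0.\tag{12}$$
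Take $\varepsilon=\varepsilon'=1/4$ and $n=\max\{n_0,\lceil Kc^{-1/2}\rceil\}$, with $K$ from Part 1. This gives the lower bound in Part 3.

Under the Brier score, the agent's payoff is a constant minus $\mathrm{Err}+c\,\mathbf E[\tau]$. Comparing with a fixed sample of size $\lceil c^{-1/2}\rceil\le T$ gives $\mathrm{Err}\le C\sqrt c$. This completes Part 3.

Substituting this bound in (12) gives $\Pr[\tau\le n]\le\varepsilon'+Cn\sqrt c/\chi$. Take $\varepsilon'=\varepsilon/2$ and $n=\max\{n_0,\lceil c^{-1/2}/K\rceil\}$. For $c\le1/K$, we have $n\sqrt c\le(n_0+1)K^{-1/2}+1/K$. Part 2 follows for large $K$. ∎

## Appendix B. Polynomial Gains from Interim Reports

*Proof of Theorem 3.*

**The model.** Fix integers $L,B\ge2$. Index factors by pairs $(\ell,i)$, with block $\ell\ge0$ and position $1\le i\le L$. We also number them $j=1,2,\dots$ in lexicographic order. The factors $\xi_j$ are independent and uniform on $\{-1,1\}$. Define
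$$h_\ell=\frac{2^{-L\ell}}{8L},\qquad\omega_{\ell,i}=h_\ell(1+2^{-i}),\qquad f=\frac12+\sum_j\omega_j\xi_j,\qquad n_{\ell,i}=LB^\ell+i.$$
The weights in blocks $\ell$ and later sum to at most $4Lh_\ell$. In particular $f\in[0,1]$. The thresholds $n_j$ are strictly increasing.

Let $\gamma'=\min\{\gamma,1/(260L^3)\}$, and choose primes $P_j$ with $n_j^2/(P_j-1)\le\gamma'2^{-j}$. Let $\phi_j$ be a polynomial over $\mathbb F_{P_j}$ of degree less than $n_j$. Its constant term is $\xi_j$, and its other coefficients are independent and uniform. The parameter is $z=(\phi_j)_j$. A signal contains, for each $j$, an independent uniform nonzero point of $\mathbb F_{P_j}$ and the value of $\phi_j$ there.

By polynomial interpolation, values at $n_j$ distinct nonzero points reveal $\xi_j$, and values at fewer points are independent of it. A *collision* occurs for $j$ if two of the first $n_j$ signals use the same point for $j$. Given any history without a collision, the probability of a future collision is at most $\sum_jn_j^2/(P_j-1)\le\gamma'$.

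**Step One: The density of $f$ is at most $4L$.** Let $X_\ell=\sum_i(1+2^{-i})\xi_{\ell,i}$. The sum $\sum_i\xi_{\ell,i}$ has fixed parity. The sum $\sum_i2^{-i}\xi_{\ell,i}$ is uniform on $2^L$ points spaced $2^{1-L}$ apart. So $X_\ell$ modulo 2 is uniform on a coset of $2^{1-L}\mathbb Z/2\mathbb Z$.

By induction, $\sum_{\ell<k}2^{-L\ell}X_\ell$ modulo 2 is uniform on a coset of $2^{1-Lk}\mathbb Z/2\mathbb Z$. The remaining terms are independent of this sum. The distribution of $(f-\frac12)/h_0$ modulo 2 is therefore invariant under all dyadic shifts, so it is uniform. Hence $f$ has density at most $1/(2h_0)=4L$.

**Step Two: Scoring rules.** Let $n=2LB^\ell$ with $\ell\ge1$, and let $H=2^{-L\ell}$. Every factor $j$ in a block before $\ell$ has $n_j\le n/2$. If it is unknown after $n$ signals, then at least $n/2$ signals repeated one of fewer than $n_j$ earlier points. Summing over these $j$, the probability that some such factor is unknown is at most
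$$\sum_j2^n\Big(\frac{n_j}{P_j-1}\Big)^{n/2}\le(4\gamma')^{n/2}\le2^{-n}.$$
Thus $|f-\mu_n|\le8Lh_\ell=H$ with probability at least $1-2^{-n}$.

A scoring rule has an expected-score function $\Phi$ that is a supremum of affine functions with slopes in $[-1,1]$. Extend it to $\mathbb R$ by the same formula, and let $\Phi'$ be its right derivative. The agent could stop at $\min\{\tau,n\}$. Together with Jensen's inequality, this gives
$$\begin{aligned}
c\,\mathbf E[(\tau-n)^+]&\le\mathbf E[\Phi(f)-\Phi(\mu_n)]\le\mathbf E\big[(\Phi'(f)-\Phi'(\mu_n))(f-\mu_n)\big]\\
&\le H\,\mathbf E[\Phi'(f+H)-\Phi'(f-H)]+2^{1-n}\le16LH^2+2^{1-n}.
\end{aligned}$$
The last inequality uses Step One and $\int(\Phi'(x+H)-\Phi'(x-H))\,dx\le4H$.

Put $s=L/\log_2B$, so that $H$ is of order $n^{-s}$. Choosing $\ell$ to make $n$ of order $c^{-1/(1+2s)}$ gives
$$\mathbf E[\tau]\le Kc^{-1/(1+2s)}.\tag{13}$$

**Step Three: The dynamic contract.** Let $\kappa=1/(128L^3)$ and $\psi_\ell=\kappa^{\ell+1}h_\ell$. Let $G$ be the largest integer with $2LB^Gc\le\psi_G$, which is nonnegative for small $c$. Then $c\,n_{G,L}\le\psi_G$, and so $n_{G,L}\le1/c\le T$.

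For every factor $j$ in blocks $0,\dots,G$, the agent must report a sign $\hat\xi_j$ at the end of period $n_j$. Silence counts as $+1$. Define
$$F_j=\frac12+\sum_{j'\le j}\omega_{j'}\xi_{j'},\qquad\hat F_j=\frac12+\sum_{j'\le j}\omega_{j'}\hat\xi_{j'},\qquad e_j=F_j-\hat F_j.$$
The index $(\ell,0)$ denotes the value just before block $\ell$. The reward is
$$r=\frac12+\sum_{\ell=0}^G\frac{\kappa^{\ell+1}}{h_\ell}\sum_{i=1}^L\Big[(\theta-\hat F_{\ell,0})^2-(\theta-\hat F_{\ell,i})^2\Big].$$
Block $\ell$ contributes at most $4L^2\kappa^{\ell+1}$ in absolute value, so $r\in[0,1]$. A best response exists by backward induction.

We have $(\theta-\hat F_j)^2=(\theta-F_j)^2+e_j^2+2e_j(\theta-F_j)$. Both $e_j$ and the history through period $n_j$ are determined by $x^{n_j}$, $\xi_1,\dots,\xi_j$ and $\zeta$. Given these variables, later factors are still uniform, so the cross term has mean zero. Therefore, at any history where all reports so far are correct, the expected reward equals a term independent of the continuation strategy minus the expectation of
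$$\mathcal L=\sum_{\ell=0}^G\frac{\kappa^{\ell+1}}{h_\ell}\sum_{i=1}^L\big(e_{\ell,i}^2-e_{\ell,0}^2\big).$$

If all reports are correct, $\mathcal L=0$. Suppose instead that the first wrong report is in block $\ell$. Then $e_{\ell,0}=0$, some $|e_{\ell,i}|$ is at least $2h_\ell$, and $|e_j|\le8Lh_\ell$ throughout. So block $\ell$ contributes between $4\psi_\ell$ and $64L^3\psi_\ell$.

In a later block $k$, we have $|e_{k,i}-e_{k,0}|\le4Lh_k$. That block contributes at most $64L^3\kappa^{k+1}h_\ell$ in absolute value, and these bounds sum over $k>\ell$ to at most $\psi_\ell$. Hence, on every such path,
$$3\psi_\ell\le\mathcal L\le65L^3\psi_\ell.\tag{14}$$

Call a history *clean* if the agent has bought a signal in every period, has seen no collision, and has made only correct reports. Consider a clean history at which the next report due belongs to block $\ell\le G$. There are three courses of action.

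- He buys signals through period $n_{G,L}$ and reports each factor correctly whenever he knows it. His expected loss plus remaining cost is at most $65L^3\gamma'\psi_\ell+c\,n_{G,L}\le\frac54\psi_\ell$.
- He skips the current purchase. He then has too few signals at the next deadline, and that report is wrong with probability $1/2$. By (14), his expected loss is at least $\frac32\psi_\ell$.
- He makes a false report now. His loss is at least $3\psi_\ell$.

Every best response therefore buys and reports correctly at almost every clean history it reaches before the last report. It follows that $\Pr[\tau\ge n_{G,L}]\ge1-\gamma$. By the choice of $G$, the threshold $n_{G,L}$ is at least a positive constant times $c^{-\beta}$, where
$$\beta=\frac{\log_2B}{\log_2B+L+\log_2(128L^3)}.\tag{15}$$

**Step Four: Choosing the parameters.** For Part 1, take $B=4^L$. Then $s=1/2$ in (13), and $\beta\to2/3$ as $L\to\infty$. Step Two and the monotonicity of the mean squared error give $\mathbf E[(f-\mu_n)^2]=O(1/n)$. For $n\le LB^\ell$, the factor $\xi_{\ell,1}$ is independent of the first $n$ signals and the other factors. The mean squared error is then at least $h_\ell^2$, which gives the matching lower bound.

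For Part 2, take $B=2$ and $a=1/(1+2L)$. Then (13) gives the bound $Kc^{-a}$, and (15) gives $\beta/a\to2$ as $L\to\infty$.

In each case, fixing $L$ large and then taking $c$ small completes the proof. ∎
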